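# A Short Proof of the Convergence Rates of DEA Efficiency Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kneip, Park and Simar (1996) gave rates of convergence for the DEA estimator of input efficiency with several inputs and outputs. We derive all their rates from one geometric observation. Near the frontier point, the production set contains a small cross-polytope, and the sample captures its centre as soon as it meets each of its orthants. The rate is read off from the volume of the cross-polytope. We work at an interior point of a convex production set, under their sampling and Hölder assumptions. We also make explicit a local lower bound on the densities, which their proof uses and without which the rates can fail. The same argument gives an exponential tail bound, and a faster rate when there are several inputs and both smoothness indices exceed one.

## 1 Introduction

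Since Farrell (1957), the efficiency of a firm has been measured by how far its inputs can be scaled down without loss of output. Data Envelopment Analysis (DEA) estimates this quantity by replacing the unknown production set with the convex hull of the observed firms, enlarged by free disposal.

Kneip, Park and Simar (1996), hereafter KPS, obtained rates of convergence for $p$ inputs, $q$ outputs and a Hölder smooth frontier. The journal version (Kneip, Park and Simar, 1998) has the rate $n^{-2/(p+q+1)}$ for a twice differentiable frontier. Park, Jeong and Simar (2010, Theorem 1) give the most compact form of the argument that we know, for constant returns to scale and a twice differentiable frontier.

The KPS technique surrounds the point of interest with cells of size $h$ and selects the most efficient observation in each cell. It rescales these observations along their rays and compares the true and estimated scores at the new points. It then averages by convexity, expands the true score and optimizes $h$. In KPS this also requires a Lipschitz bound on the random estimator, a separate treatment of $p=1$, and three smoothness regimes.

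The proof below does not select or rescale observations, needs no regularity of the estimator, and has no bandwidth to optimize. It checks that $2(p+q)$ explicit, nonrandom points are attainable, and it computes one determinant. This gives a single inequality containing all four cases of the KPS theorem. Besides the assumptions of KPS, we state the local lower bound on the densities that their proof uses tacitly.

The probabilistic ingredient is classical. The use of the $2^d$ orthants at a point to decide whether it lies in a convex hull goes back at least to Bentley *et al.* (1978); see also Dwyer (1988). Bárány and Larman (1988) bound the probability that a random polytope misses a point by means of a centrally symmetric set around that point. Hayakawa, Lyons and Oberhauser (2023) give general bounds in terms of halfspace depth. Our contribution is the choice of a symmetric set that fits the DEA model. The elementary bound that we need is proved here.

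Section 2 fixes the notation and Section 3 lists the assumptions. Section 4 states and proves the theorem, and Section 5 concludes.

## 2 The Frontier and its DEA Estimator

### 2.1 The Efficiency Score

The production set $\Psi\subset\mathbb R_+^{p+q}$ consists of the attainable input–output pairs. It is convex and satisfies free disposal: increasing inputs or decreasing outputs within $\mathbb R_+^{p+q}$ preserves attainability. The input efficiency of $(x,y)$ is

$$\theta(x,y)=\inf\{\tau\ge0 \mid (\tau x,y)\in\Psi\}.$$

Thus $\theta(\mu x,y)=\theta(x,y)/\mu$ for $\mu>0$, and $\theta<1$ in the interior of $\Psi$. By convexity,

$$(x,y)\in\Psi\ \text{ and }\ \theta(x,y)<\tau\le1\quad\Longrightarrow\quad(\tau x,y)\in\Psi. \tag{2.1}$$

### 2.2 The Estimator

Given a sample $\mathcal X=\{(x_i,y_i)\mid i=1,\dots,n\}\subset\Psi$, the DEA estimator is

$$\hat\theta(x,y)=\inf\Big\{\tau\ge0 \;\Big|\; \tau x\ge\sum_i\lambda_ix_i,\ \ y\le\sum_i\lambda_iy_i\ \text{ for some }\lambda_i\ge0\text{ with }\sum_i\lambda_i=1\Big\},$$

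where $\inf\emptyset=\infty$. We use only two of its properties. Convexity and free disposal give $\hat\theta\ge\theta$, and by definition

$$(tx,y)\in\operatorname{conv}\mathcal X\quad\Longrightarrow\quad\hat\theta(x,y)\le t. \tag{2.2}$$

## 3 The Sampling Model

An input vector $x$ has polar coordinates $\omega=\|x\|$ and $\eta=\eta(x)\in[0,\pi/2]^{p-1}$. When $p=1$ there is no angle, and $f(\eta\mid y)$ below is read as $1$. The following assumptions are those of KPS.

**Assumption A1.** *The observations are independent and identically distributed in $\Psi$.*

**Assumption A2.** *The output has a density $f(y)$ with compact support $\mathcal D$.*

**Assumption A3.** *The angle and the modulus have conditional densities $f(\eta\mid y)$ and $f(\omega\mid y,\eta)$.*

**Assumption A4.** *For each $y\in\mathcal D$ and each $\eta$, there are $\epsilon_1,\epsilon_2>0$ such that $f(\omega\mid y,\eta)\ge\epsilon_1$ whenever $\omega$ exceeds the modulus of the frontier point on that ray by an amount in $[0,\epsilon_2]$.*

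**Assumption A5.** *At attainable points with output in $\mathcal D$, the $j$-th derivative of $\theta$ in $y$ is uniformly $\beta$-Hölder in $y$, where $j\ge0$ and $0<\beta\le1$. Put $\gamma=j+\beta$.*

**Assumption A6.** *At the same points, the $k$-th derivative of $\theta$ in $x$ is uniformly $\alpha$-Hölder in $x$, where $k\ge0$ and $0<\alpha\le1$. Put $\nu=k+\alpha$.*

From now on $(x,y)$ is a fixed interior point of $\Psi$, and $\theta_0=\theta(x,y)$. To obtain their equation (4.4), KPS take the number of observations in each cell to be proportional to $nh^{p+q-1}$, and they apply A4 with the same constants throughout the cell. We record this as a condition.

**Condition P.** *There is a neighbourhood $N$ of $(y,\eta(x))$ on which $f(y')f(\eta'\mid y')\ge\epsilon_0$ for some $\epsilon_0>0$, and on which A4 holds with fixed $\epsilon_1,\epsilon_2$.*

In particular, $y$ is interior to $\mathcal D$. The remark at the end of Section 4 shows that the KPS theorem is false if either half of Condition P is simply omitted.

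The first lemma translates these assumptions into Cartesian coordinates.

**Lemma 1.** *Under A1–A4 and P, the point $(\theta_0x,y)$ has a neighbourhood $U$ such that the Lebesgue density of an observation is at least $\epsilon_0\epsilon_1\|x'\|^{1-p}$ at almost every $(x',y')\in\Psi\cap U$ with $(y',\eta(x'))\in N$.*

**Proof.** The Jacobian of polar coordinates is at most $\omega^{p-1}$. It therefore suffices to choose $U$ so that the radial distance to the frontier, $(1-\theta(x',y'))\|x'\|$, is at most $\epsilon_2$ on $\Psi\cap U$. If $\theta_0=0$, take $U=\{\|x'\|<\epsilon_2\}$.

If $\theta_0>0$, choose $\rho\in(0,1)$ with $(1-\rho)\|x\|\le\epsilon_2$. The point $(\rho\theta_0x,y)$ is outside the closure of $\Psi$. Otherwise the open segment joining it to the interior point $(x,y)$ would lie in $\Psi$, contrary to the definition of $\theta_0$. Hence every $(x',y')\in\Psi$ close enough to $(\theta_0x,y)$ satisfies $(\rho x',y')\notin\Psi$ and $\|x'\|\le\|x\|$. By (2.1), $\theta(x',y')\ge\rho$, which gives the required bound. ∎

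## 4 The Rates of Convergence

Put

$$a=\min(\nu,2),\qquad b=\min(\gamma,2),\qquad \kappa=1+\frac{p-1}{a}+\frac qb .$$

**Theorem 1.** *Assume A1–A6, and let $(x,y)$ be an interior point of $\Psi$ at which Condition P holds. There are $c,\varepsilon^*>0$ such that, for all $n\ge1$ and $0<\varepsilon\le\varepsilon^*$,*

$$\mathbb P\big(\hat\theta(x,y)-\theta(x,y)>\varepsilon\big)\le2^{p+q}\exp(-cn\varepsilon^{\kappa}). \tag{4.1}$$

*Consequently $\Delta_n=\hat\theta(x,y)-\theta(x,y)$ is $\mathcal O_P(n^{-1/\kappa})$. In particular, the rates of KPS hold:*

*(1) If $0<\gamma\le2$,*

- *(a) for $p=1$: $\ \Delta_n=\mathcal O_P\big(n^{-\frac{\gamma}{q+\gamma}}\big)$;*
- *(b) for $p>1$: $\ \Delta_n=\mathcal O_P\big(n^{-\frac{\min(1,\nu,\gamma)}{p+q-1+\min(1,\nu,\gamma)}}\big)$.*

*(2) If $\gamma>2$,*

- *(a) for $p=1$: $\ \Delta_n=\mathcal O_P\big(n^{-\frac{2}{q+2}}\big)$;*
- *(b) for $p>1$: $\ \Delta_n=\mathcal O_P\big(n^{-\frac{\min(1,\nu)}{p+q-1+\min(1,\nu)}}\big)$.*

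The only probability needed is the following orthant bound.

**Lemma 2.** *Let $z_1,\dots,z_n$ be i.i.d. in $\mathbb R^d$, with density at least $m$ almost everywhere on the cross-polytope $K=\operatorname{conv}\{z\pm u_1,\dots,z\pm u_d\}$. Then*

$$\mathbb P\big(z\notin\operatorname{conv}\{z_1,\dots,z_n\}\big)\le2^d\exp\big(-nm\,|\det(u_1,\dots,u_d)|/d!\big).$$

**Proof.** If $z$ is outside the hull, some linear form $L$ satisfies $L(z_i)<L(z)$ for all $i$. Choose signs $\sigma_l$ with $\sigma_lL(u_l)\ge0$. Then the simplex with vertices $z,\,z+\sigma_1u_1,\dots,z+\sigma_du_d$ contains no observation. There are $2^d$ such simplices. Each lies in $K$ and has volume $V=|\det(u_1,\dots,u_d)|/d!$, so each is empty with probability at most $(1-mV)^n\le e^{-nmV}$. ∎

**Proof of Theorem 1.** By A5, A6 and Taylor's formula, there is $M>0$ such that, for small $v\in\mathbb R^p$ and $w\in\mathbb R^q$,

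$$\theta(x+v,y)\le\theta_0+G^\top v+M\|v\|^a,\qquad\theta(x,y+w)\le\theta_0+g^\top w+M\|w\|^b. \tag{4.2}$$

Here $G$ is the gradient in $x$ if $\nu>1$ and is $0$ otherwise, and $g$ is defined likewise from $y$ and $\gamma$. Both vanish if $\theta_0=0$, since $\theta\ge0$. If $G\ne0$, homogeneity gives $G^\top x=-\theta_0\ne0$. So we can always complete $x$ to a basis of $\mathbb R^p$ by unit vectors $v_1,\dots,v_{p-1}$ orthogonal to $G$. Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$.

For small $\varepsilon>0$, put $t=\theta_0+\varepsilon$, $r=(\varepsilon/2M)^{1/a}$ and $s=(\varepsilon/2M)^{1/b}$. Let $K$ be the cross-polytope with centre $z=(tx,y)$ and vertices

$$\big((t\pm\tfrac\varepsilon2)x,\ y\big),\qquad\big(t(x\pm rv_i),\ y\big)\ \ (1\le i<p),\qquad\big((t\pm sg_l)x,\ y\pm se_l\big)\ \ (1\le l\le q). \tag{4.3}$$

*(i) $K$ lies in $\Psi$.* Each vertex is written as $(\tau x',y')$, where $(x',y')$ is $(x,y)$, $(x\pm rv_i,y)$ or $(x,y\pm se_l)$. In each case (4.2) gives $\theta(x',y')\le\tau-\varepsilon/2$. For small $\varepsilon$ we also have $(x',y')\in\Psi$ and $\tau\le1$. By (2.1) the vertices lie in $\Psi$, and hence so does $K$.

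*(ii) The density on $K$.* As $\varepsilon\to0$, the set $K$ shrinks to $(\theta_0x,y)$. For small $\varepsilon$, all its inputs have the form $t(\mu x+v)$ with $|\mu-1|\le\frac12$ and $\|v\|\le r$, because this is true at the vertices (recall that $g=0$ if $\theta_0=0$). Their angles therefore tend uniformly to $\eta(x)$, and their moduli are at most $2t\|x\|$. By Lemma 1, the density on $K$ is at least $m=\epsilon_0\epsilon_1(2t\|x\|)^{1-p}$.

*(iii) The volume.* The half-diagonals of $K$ are $(\frac\varepsilon2x,0)$, $(trv_i,0)$ and $(sg_lx,se_l)$. They form a block triangular matrix, whose determinant has absolute value

$$\tfrac\varepsilon2\,(tr)^{p-1}s^q\,|\det(x,v_1,\dots,v_{p-1})|=c_1t^{p-1}\varepsilon^\kappa,$$

where $c_1>0$ does not depend on $\varepsilon$.

By (2.2), $\hat\theta(x,y)>t$ forces $z\notin\operatorname{conv}\mathcal X$. Apply Lemma 2 with $d=p+q$. The powers of $t$ cancel, and (4.1) follows.

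Since $\Delta_n\ge0$, taking $\varepsilon=Cn^{-1/\kappa}$ with $C$ large gives $\Delta_n=\mathcal O_P(n^{-1/\kappa})$. If $p=1$, then $1/\kappa=b/(q+b)$, which is (1a) and (2a). If $p>1$, put $\delta=\min(1,\nu,\gamma)$. Then $a,b\ge\delta$, so $1/\kappa\ge\delta/(p+q-1+\delta)$, which gives (1b) and (2b). ∎

**Remark (Condition P cannot be dropped).** Take $p=q=1$ and $\Psi=\{(x,y)\mid0\le y\le2,\ x\ge1+y^2\}$. Then $\theta(x,y)=(1+y^2)/x$, so A5 and A6 hold with $\gamma=3$ and $\nu=1$. Let $x_i=1+y_i^2+\xi_i$, and consider two designs.

- The output $y_i$ has density $|y-1|$ on $[0,2]$, and $\xi_i$ is independent of it and uniform on $[0,1]$.
- The output $y_i$ is uniform on $[0,2]$, and given $y_i$ the variable $\xi_i$ is exponential with rate $|y_i-1|$ (rate $1$ if $y_i=1$).

Both designs satisfy A1–A6, and each violates just one half of Condition P at the interior point $(3,1)$. Put $R_i=x_i-2y_i=(y_i-1)^2+\xi_i$. In both designs, for $0<u\le1$,

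$$\mathbb P(R_i\le u)\le\mathbb P\big(|y_i-1|\le\sqrt u,\ \xi_i\le u\big)\le u^2 .$$

Any $\tau$ that is feasible in the definition of $\hat\theta(3,1)$ satisfies $3\tau\ge\sum_i\lambda_i(2y_i+R_i)\ge2+\min_iR_i$. Since $\theta(3,1)=2/3$, we get $\Delta_n\ge\min_iR_i/3$. Taking $u=1/(2\sqrt n)$ shows that $\Delta_n\ge1/(6\sqrt n)$ with probability at least $3/4$. So the rate $n^{-2/3}$ in (2a) fails.

## 5 Conclusions

Under A1–A6 and Condition P, the DEA error at an interior point is controlled by the probability content of one cross-polytope. Its width is of order $\varepsilon$ along the input ray. The smoothness of the frontier allows a width of order $\varepsilon^{1/a}$ in each of the other $p-1$ input directions, relative to the modulus, and $\varepsilon^{1/b}$ in each of the $q$ output directions. The product of these widths is $\varepsilon^\kappa$, and the rate solves $n\varepsilon^\kappa=1$.

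The case $p=1$ needs no separate argument, since the second family in (4.3) is then empty. For $p>1$ and $\min(\nu,\gamma)>1$ we have $\kappa<p+q$, so Theorem 1 improves on (1b) and (2b). When $\nu,\gamma\ge2$ it gives the rate $n^{-2/(p+q+1)}$ of Kneip, Park and Simar (1998).
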